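\documentclass[english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definitn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\En}{\mathcal{E}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Polynomial-Time Unimodular Lattices with Asymptotically Optimal Secrecy Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belfiore and Sol\'e showed, by averaging with the Siegel--Weil formula, that some even unimodular lattices of dimension $n$ have a secrecy gain of about $1.086^{n}/2$. Their argument does not produce such a lattice. We construct one in deterministic polynomial time, in every sufficiently large dimension divisible by $8$. Its theta series equals $1+y^{-n/2}$ up to an exponentially small relative error, for all $y>0$ at once. Its secrecy gain is attained at $y=1$ and is optimal among all lattices of unit volume, up to a factor $1+o(1)$. Its flatness factor is optimal in the same sense on a fixed interval of signal to noise ratios ending at the operating point. The results are asymptotic, and the constants are not of practical size.
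\end{abstract}

\section{Introduction}

On Wyner's wiretap channel \cite{Wyner}, Alice hides a message from Eve by sending a random element of the coset that the message labels. When the noise is Gaussian, the cosets are those of a lattice $\Lambda_e$, and Eve's chance of guessing correctly is controlled by the theta series of $\Lambda_e$. This led Belfiore and Oggier \cite{BO} to the secrecy gain, which compares that series with the one of $\Z^n$. The same series gives the flatness factor, which bounds the information leaked to Eve \cite{LLBS}.

The best achievable secrecy gain is known asymptotically. Belfiore and Sol\'e \cite{BS} deduced from the Siegel--Weil formula that some even unimodular lattices reach $(\frac12-o(1))\vartheta^n$, where $\vartheta=\pi^{1/4}/\Gamma(\frac34)\simeq1.086$. An energy bound of Cohn and de Courcy-Ireland \cite{CdCI} implies that no lattice does asymptotically better.

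Much less is known about how to find such lattices. Secrecy gains have been computed for extremal lattices \cite{BS,OSB}, and for unimodular \cite{LO}, modular \cite{LOS,HO} and formally unimodular \cite{BLY} lattices of moderate dimension. The conjecture of \cite{BS} that the gain is attained at $y=1$ was verified for the known extremal even lattices in \cite{EH}. Recent papers \cite{Kom,SDS} show that various unimodular lattices are never worse than $\Z^n$. In growing dimension, the lattices with small flatness factor of \cite{LLBS} come from a random ensemble. Polar lattices \cite{LYL} are constructive, but they are analyzed through mutual information, which does not bound the theta series. Orthogonal sums of small optimal lattices lose a factor close to $2$ for each additional summand. As far as we know, no deterministic polynomial-time family has been shown to come within a bounded factor of the bound of \cite{BS}.

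In this paper we construct a family that attains this bound, including the constant $\frac12$. For every large $n$ divisible by $8$, we compute in time $n^{O(1)}$ an even unimodular lattice $\Lambda_n$ such that
\[
\Theta_{\Lambda_n}(y)=\bigl(1+y^{-n/2}\bigr)\bigl(1+O(e^{-cn})\bigr)
\]
uniformly in $y>0$. Here $c>0$ is a small absolute constant, and $1$ and $y^{-n/2}$ are the two leading terms of the Siegel--Weil average. The lattices $\Lambda_n$ also asymptotically minimize the energy of the Gaussian core model $e^{-\alpha r^2}$ at density $1$, for each $0<\alpha\le\pi e^{c}$. In \cite{CdCI} this minimum is attained by random lattices.

The proof has an analytic half and an algebraic half. The first shows that it suffices to make the vectors of norm at most $n/(3\pi)$ scarce, because Poisson summation then determines the contribution of all the others. This principle is modelled on the ``sparse light spectrum'' argument of Hartman, Keller and Stoica \cite{HKS} in conformal field theory. We need a version that applies to cosets and identifies the main term. The second half is a concatenation in the sense of Forney \cite{Forney}. Inner lattices of bounded dimension are glued to one ideal lattice over a number field, which acts as an outer code of rate $\frac12$. A Kneser neighbor step \cite{Kneser} then removes the short vectors of the inner lattices. Codes and packings from number fields of bounded root discriminant go back to Lenstra \cite{LenCodes} and to Litsyn and Tsfasman \cite{LT}.

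Section \ref{sec:not} fixes the notation. Section \ref{sec:gain} states the results and reduces them to a bound on short vectors. Section \ref{sec:ingr} prepares the components of the construction, which is carried out and analyzed in Section \ref{sec:constr}. Section \ref{sec:wire} draws the consequences for the wiretap channel.

\section{Notations and previous results\label{sec:not}}

\subsection{Notations and system model}

As in \cite{BO,BS}, Alice uses nested lattices $\Lambda_e\subset\Lambda_b$ of dimension $n$. The message labels one of the $2^{nR_s/2}$ cosets in $\Lambda_b/\Lambda_e$, and Eve's noise has variance $\sigma_e^2$ per real dimension. We neglect the boundary of the constellation, which means that Eve's observation is taken modulo $\Lambda_e$.

The dual of a lattice $\Lambda$ is $\Lambda^\star$. A lattice is \emph{integral} if $\Lambda\subset\Lambda^\star$, \emph{unimodular} if $\Lambda=\Lambda^\star$, and \emph{even} if all its norms $\|x\|^2$ are even integers. An integral lattice with an even sublattice of odd index is even. A nondegenerate quadratic space over $\F_p$ is \emph{split} if it has a totally isotropic subspace of half its dimension. Split spaces of equal dimension are isometric. If $U$ is even unimodular, then $U\otimes\Z_p$ is an orthogonal sum of hyperbolic planes for every prime $p$, so $U/pU$ is split. General references are \cite{CS,Serre}.

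We call $\En(x)=\pi\|x\|^2$ the \emph{energy} of $x$. Logarithms are natural unless a base is shown, and running times count bit operations.

\subsection{Theta series of a lattice and of its cosets}

For $\mathrm{Re}\,z>0$, let $\Theta_{\Lambda+v}(z)=\sum_{x\in\Lambda+v}e^{-z\En(x)}$. If $\Lambda\subset\R^n$ has unit volume, Poisson summation gives
\begin{equation}
\Theta_{\Lambda+v}(z)=z^{-n/2}\sum_{w\in\Lambda^\star}e^{-\En(w)/z}e^{2\pi i\ip wv}.\label{eq:poisson}
\end{equation}
Hence $\Theta_\Lambda(1)=\Theta_{\Lambda^\star}(1)$, and
\begin{align}
\Theta_{\Lambda+v}(y)&\le\Theta_\Lambda(y)&&(y>0),\label{eq:coset}\\
\Theta_\Lambda(y)&\le y^{-n/2}\Theta_\Lambda(1)&&(0<y\le1).\label{eq:growth}
\end{align}

\begin{definitn}[\cite{BO}]
The \emph{secrecy function} and the \emph{secrecy gain} of a lattice $\Lambda\subset\R^n$ of unit volume are
\[
\Xi_\Lambda(y)=\frac{\Theta_\Z(y)^n}{\Theta_\Lambda(y)},\qquad\chi_\Lambda=\sup_{y>0}\Xi_\Lambda(y).
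\]
\end{definitn}

We have $\Theta_\Z(1)=\vartheta$, and (\ref{eq:poisson}) gives $\Xi_\Lambda(1/y)=\Xi_{\Lambda^\star}(y)$. The Gaussian mass of the short nonzero vectors will be written
\[
S_\Lambda(t)=\sum_{x\in\Lambda,\ 0<\En(x)\le t}e^{-\En(x)}.
\]

\subsection{Known bounds on the minimal theta series}

Let $8\mid n$. Draw an even unimodular lattice $U$ of dimension $n$ with probability proportional to $1/|\mathrm{Aut}(U)|$. By the Siegel--Weil formula \cite[Ch.~VII]{Serre}, the mean of $\Theta_U(y)$ is the Eisenstein series
\[
1+\sum_{j\ge1,\ l\in\Z,\ \gcd(j,l)=1}(ijy+l)^{-n/2}.
\]
Since $|ijy+l|\ge y$ and $n/2\ge4$, it follows that
\begin{equation}
\mathbb E\,[\Theta_U(y)-1]\le C(y)\,y^{-n/2},\label{eq:SW}
\end{equation}
where $C(y)=y^4\sum_{j\ge1,\,l\in\Z}|ijy+l|^{-4}$ is continuous and does not depend on $n$.

In the other direction, \cite[Thm.~1.2]{CdCI} states the following. The least energy per point of a configuration of density $1$ in $\R^n$, for the pair potential $e^{-\pi yr^2}$, is $(1+o(1))y^{-n/2}$ as $n\to\infty$, uniformly for $y$ in a compact subset of $(0,4/e)$. The energy of a lattice is $\Theta_\Lambda(y)-1$. So, on such a compact set, all lattices of unit volume satisfy
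\begin{equation}
\Theta_\Lambda(y)-1\ge(1-o(1))\,y^{-n/2}.\label{eq:LP}
\end{equation}

\section{The secrecy gain of lattices with few short vectors\label{sec:gain}}

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are absolute constants $0<c\le\frac14$ and $n_0$, and a deterministic algorithm with the following property. Given $n\ge n_0$ divisible by $8$, it outputs in time $n^{O(1)}$ a Gram matrix of an $n$-dimensional even unimodular lattice $\Lambda_n$ such that, for all $y>0$,
\begin{equation}
\boxed{\bigl|\Theta_{\Lambda_n}(y)-1-y^{-n/2}\bigr|\le e^{-cn}\max(1,y^{-n/2}).}\label{eq:main}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:opt}
Let $n\to\infty$ through multiples of $8$.
\begin{enumerate}
\item For large $n$, the function $\Xi_{\Lambda_n}$ has its unique global maximum at $y=1$, and
\[
\boxed{\chi_{\Lambda_n}=\bigl(1+O(e^{-cn})\bigr)\,\vartheta^n/2.}
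\]
\item The supremum of $\chi_\Lambda$ over all $n$-dimensional lattices of unit volume is $(1+o(1))\chi_{\Lambda_n}$.
\item For fixed $0<y\le e^c$, the energy of $\Lambda_n$ for the potential $e^{-\pi yr^2}$ is within a factor $1+o(1)$ of the minimum over all configurations of density $1$.
\end{enumerate}
\end{theorem}

We deduce both theorems from the next statement, which is proved in Sections \ref{sec:ingr} and \ref{sec:constr}.

\begin{proposition}\label{prop:main}
There is an absolute constant $c'>0$ such that, for every large $n$ divisible by $8$, one can compute in deterministic time $n^{O(1)}$ an even unimodular lattice $\Lambda_n$ of dimension $n$ with $S_{\Lambda_n}(n/3)\le e^{-c'n}$.
\end{proposition}

\subsection{The contribution of the long vectors}

The following lemma will be used twice, first for the inner lattices and then for $\Lambda_n$.

\begin{lemma}\label{lem:tail}
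Let $a,a'\in(0,\frac12)$ with $a+a'>\frac12$, and let $\delta>0$. There is $\kappa>0$ such that the following holds for all large $n$. If $\Lambda\subset\R^n$ has unit volume and $S_{\Lambda^\star}(a'n)\le e^{-\delta n}$, then
\[
\Bigl|\sum_{x\in\Lambda+v,\ \En(x)>an}e^{-y\En(x)}-y^{-n/2}\Bigr|\le e^{-2\kappa n}\Theta_\Lambda(1)
\]
for all $v\in\R^n$ and $1\le y\le1+\kappa$. Both $\kappa$ and the lower bound on $n$ depend only on $a,a',\delta$.
\end{lemma}

\begin{IEEEproof}
Put $T=\Theta_\Lambda(1)\ge1$ and
\[
\gamma=\tfrac12\min(a+a'-\tfrac12,\ \tfrac12-a),\qquad\rho=\min(\delta,\gamma/65).
\]
We take $\kappa=\rho^2$.

\emph{Step 1: a bound on a vertical line.} Let $R(z)=\Theta_{\Lambda+v}(z)-z^{-n/2}$, and take $z=(1+i\tau)/(1+\rho)$ with $\tau$ real. By (\ref{eq:poisson}),
\[
|R(z)|\le e^{\rho n/2}\sum_{w\in\Lambda^\star\setminus\{0\}}\exp\Bigl(-\frac{1+\rho}{1+\tau^2}\,\En(w)\Bigr).
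\]
We use $1/(1+\tau^2)\ge1-\tau^2$. The terms with $\En(w)\le a'n$ add up to at most $e^{-\delta n+n\tau^2/2}$. By (\ref{eq:growth}), the other terms add up to at most
\[
e^{-a'\rho n(1-\tau^2)}\,\Theta_{\Lambda^\star}\Bigl(\frac1{1+\tau^2}\Bigr)\le Te^{-a'\rho n+n\tau^2}.
\]
Since $\rho\le\delta$, we obtain
\begin{equation}
|R(z)|\le2T\,e^{(1/2-a')\rho n+n\tau^2}.\label{eq:line}
\end{equation}

\emph{Step 2: a smooth cutoff.} Let $\phi$ be the distribution function of a centered Gaussian variable of variance $16n$. For any $\beta>0$,
\[
\phi(t)=\frac1{2\pi i}\int_{\mathrm{Re}\,\zeta=\beta}e^{\zeta t+8n\zeta^2}\frac{d\zeta}\zeta .
\]
For $\alpha=a\pm\gamma$, put $f_\alpha(x)=e^{-y\En(x)}\phi(\En(x)-\alpha n)$. Note that $\frac12-a'+\gamma\le\alpha\le\frac12-\gamma$. Choose $\beta=y-1/(1+\rho)$, so that $\rho-\rho^2\le\beta\le2\rho$. By Fubini's theorem,
\[
\sum_{\Lambda+v}f_\alpha-\int_{\R^n}f_\alpha
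=\frac1{2\pi i}\int_{\mathrm{Re}\,\zeta=\beta}e^{-\zeta\alpha n+8n\zeta^2}R(y-\zeta)\frac{d\zeta}\zeta .
\]
Here $y-\zeta$ runs over the line of Step 1, and $\mathrm{Re}\,\zeta^2\le\beta^2-\tau^2/4$. By (\ref{eq:line}), the right side has modulus at most
\[
\frac T\beta\,e^{n((1/2-a')\rho-\alpha\beta+8\beta^2)}\le\frac{2T}\rho\,e^{-\gamma\rho n/2},
\]
because the coefficient of $n$ is at most $-\gamma\rho+\frac{65}2\rho^2$.

\emph{Step 3: removing the cutoff.} Put $\omega=e^{-\gamma\rho n/2}$. Chernoff's bound $1-\phi(t)\le e^{-\rho t+8n\rho^2}$ gives
\[
0\le y^{-n/2}-\int_{\R^n}f_\alpha\le e^{\rho\alpha n+8n\rho^2}(1+\rho)^{-n/2}\le\omega .
\]
It also gives $\phi(-\gamma n)=1-\phi(\gamma n)\le\omega$. Hence, for all $t$,
\[
\phi(t-(a+\gamma)n)-\omega\le\mathbf 1_{t>an}\le\phi(t-(a-\gamma)n)+\omega .
\]
Put $t=\En(x)$, multiply by $e^{-y\En(x)}$ and sum over $\Lambda+v$. Since $\Theta_{\Lambda+v}(y)\le T$, the difference in the statement is at most $(2/\rho+2)T\omega$. As $\omega\le e^{-32\kappa n}$, this is at most $Te^{-2\kappa n}$ for large $n$.
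\end{IEEEproof}

\subsection{The location of the maximum}

\begin{lemma}\label{lem:peak}
Let $n$ exceed a suitable absolute constant. Let $X\ge0$ be a random variable of mean $n/4$ with $\Pr(X=0)\ge\frac13$. Then, for all $s>0$,
\[
\mathbb E\,e^{-sX}>\bigl(\Theta_\Z(1+s)/\vartheta\bigr)^n.
\]
\end{lemma}

\begin{IEEEproof}
Put $w=sn/4$. The law of $X$ is a mixture, with weights $\frac13$ and $\frac23$, of the point mass at $0$ and a law of mean $3n/8$. By Jensen's inequality,
\[
\mathbb E\,e^{-sX}\ge\tfrac13+\tfrac23e^{-3w/2}=e^{-w+f(w)},
\]
where $f(w)=\log(\frac13e^w+\frac23e^{-w/2})$. We have $f(0)=f'(0)=0$ and $f''>0$, so $f(w)\ge c_2\min(w,w^2)$ for some $c_2>0$.

Differentiating (\ref{eq:poisson}) gives $\Theta_\Z'(1)=-\vartheta/4$. So for $s\le1$ the right side of the claim is at most $e^{-w+C_2ns^2}$, with $C_2$ absolute. Since $ns^2=4sw=16w^2/n$, the claim holds if $s\le s_0=\min(1,c_2/(5C_2))$ and $n>16C_2/c_2$. For $s>s_0$, the right side is at most $(\Theta_\Z(1+s_0)/\vartheta)^n$, which is less than $\frac13$ for large $n$.
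\end{IEEEproof}

\subsection{Proof of the theorems from Proposition \ref{prop:main}}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:tail} to $\Lambda_n=\Lambda_n^\star$, with $a=a'=\frac13$, $\delta=c'$ and $v=0$. For $1\le y\le1+\kappa$ we get
\[
|\Theta_{\Lambda_n}(y)-1-y^{-n/2}|\le e^{-c'n}+e^{-2\kappa n}\Theta_{\Lambda_n}(1).
\]
Taking $y=1$ shows that $\Theta_{\Lambda_n}(1)\le3$ for large $n$. This gives (\ref{eq:main}) on $[1,1+\kappa]$, for $c$ small enough. The functions $\Theta_{\Lambda_n}(y)-1$ and $y^{-n/2}$ are positive and decreasing, and both are exponentially small at $y=1+\kappa$. So (\ref{eq:main}) holds for all $y\ge1$, after decreasing $c$. The case $y<1$ follows from $\Theta_{\Lambda_n}(y)=y^{-n/2}\Theta_{\Lambda_n}(1/y)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:opt}]
1) Draw $x\in\Lambda_n$ with probability proportional to $e^{-\En(x)}$, and let $X=\En(x)$. Differentiating (\ref{eq:poisson}) at $z=1$ gives $\mathbb EX=n/4$. Also $\Pr(X=0)=1/\Theta_{\Lambda_n}(1)\ge\frac13$. Lemma \ref{lem:peak} then says that $\Xi_{\Lambda_n}(y)<\Xi_{\Lambda_n}(1)$ for $y>1$. The symmetry $y\mapsto1/y$ covers $y<1$, and (\ref{eq:main}) gives the value at $1$.

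2) By duality it suffices to bound $\Xi_\Lambda(y)$ for $y\ge1$. Apply Lemma \ref{lem:peak} to the equal mixture of the point mass at $0$ and the Gamma law of shape $n/2$. This gives
\[
\Theta_\Z(y)^n/(1+y^{-n/2})\le\vartheta^n/2\qquad(y\ge1).
\]
With (\ref{eq:LP}), we get $\Xi_\Lambda(y)\le(1+o(1))\vartheta^n/2$ on $[1,1.4]$. For $y>1.4$ we have $\Xi_\Lambda(y)\le\Theta_\Z(1.4)^n=o(\vartheta^n)$.

3) For $y\le e^c$, (\ref{eq:main}) gives $\Theta_{\Lambda_n}(y)-1=(1+O(e^{-cn/2}))y^{-n/2}$. Since $e^c<4/e$, the theorem of \cite{CdCI} applies.
\end{IEEEproof}

\section{The components of the construction\label{sec:ingr}}

\subsection{Inner lattices from the Siegel--Weil formula}

Let $\kappa_0$ be the constant of Lemma \ref{lem:tail} for $a=\frac1{50}$, $a'=\frac{49}{100}$ and $\delta=10^{-4}$. We may assume $\kappa_0\le\frac1{100}$. To an odd prime $p$ we attach
\begin{equation}
h=\Bigl\lceil\frac{2\log p}{\log(1+\kappa_0)}\Bigr\rceil,\qquad\eta=\frac{\log p}{3h},\qquad\lambda=e^\eta.\label{eq:param}
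\end{equation}
Thus $h\ge50$, $h=O(\log p)$ and $1<\lambda^4\le1+\kappa_0$.

\begin{lemma}\label{lem:inner}
There are $A\ge1$ and $d_0$, depending only on $p$, with the following property. Let $d\ge d_0$ and $b$ be multiples of $8$ with $hd\le b\le3hd$. Then there is an even lattice $L\subset\R^b$ such that:
\begin{enumerate}
\item $pL^\star\subset L$, and $L^\star/L$ with the form $p\ip x{x'}\bmod p$ is a split space of dimension $d$;
\item $\En(x)\ge b/8$ for all nonzero $x\in L^\star$;
\item for every $v\in\R^b$,
\begin{align}
\Theta_{L+v}(1/\lambda)&\le A,\label{eq:in1}\\
\Theta_{L^\star+v}(\lambda)&\le A\lambda^{-b/2}p^{d/2},\label{eq:in2}\\
\sum_{x\in L+v,\ \En(x)\ge b/32}e^{-\lambda\En(x)}&\le A\lambda^{-b/2}p^{-d/2}.\label{eq:in3}
\end{align}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Draw $U$ of dimension $b$ as in (\ref{eq:SW}). Then draw uniformly a totally isotropic subspace $W\subset U/pU$ of dimension $d/2$. Let $L\subset U$ be the preimage of $W^\perp$. It is even and has volume $p^{d/2}$. The lattice $pL^\star$ is the preimage of $W$, so $pL^\star\subset L$. The subspace $U/L$ of $L^\star/L$ is totally isotropic of dimension $d/2$. This proves 1).

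The space $U/pU$ has $(p^{b/2}-1)(p^{b/2-1}+1)\ge p^{b-1}$ nonzero isotropic vectors. By Witt's theorem they are all equally likely to lie in $W$, so each does so with probability at most $p^{d/2+1-b}$. Separating the vectors of $U$ from those of $L^\star\setminus U$ and using (\ref{eq:SW}), we get
\[
\mathbb E\,[\Theta_{L^\star}(y)-1]\le\bigl(C(y)+p^{d/2+1}C(y/p^2)\bigr)y^{-b/2}.
\]
Put $s=p^{d/b}\in[\lambda,\lambda^3]$, so that $L_0=L/\sqrt s$ has unit volume. We have $\Theta_{L_0^\star}(y)=\Theta_{L^\star}(sy)$ and $s^{b/2}=p^{d/2}$. So for $1\le y\le2$ the mean of $y^{b/2}(\Theta_{L_0^\star}(y)-1)$ is bounded in terms of $p$ alone. Summing over three values of $y$, we can choose $L$ with
\[
\Theta_{L_0^\star}(y)-1\le A_0\,y^{-b/2}\quad\text{for }y\in\{1,\tfrac{50}{49},2\},
\]
where $A_0$ depends only on $p$.

The case $y=2$ shows that the nonzero vectors of $L_0^\star$ have energy at least $\frac b4\log2-\frac12\log A_0$. This exceeds $b/6$ for large $b$, and 2) follows because $s\le\frac43$.

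The case $y=1$ gives $\Theta_{L_0}(1)\le1+A_0$. By (\ref{eq:coset}) and (\ref{eq:growth}),
\begin{align*}
\Theta_{L+v}(1/\lambda)&\le\Theta_{L_0}(s/\lambda)\le1+A_0,\\
\Theta_{L^\star+v}(\lambda)&\le\Theta_{L_0^\star}(\lambda/s)\le(s/\lambda)^{b/2}(1+A_0).
\end{align*}

The case $y=\frac{50}{49}$ gives, for large $b$,
\[
S_{L_0^\star}(\tfrac{49}{100}b)\le A_0\,e^{b/100}(\tfrac{49}{50})^{b/2}\le e^{-b/10^4}.
\]
So Lemma \ref{lem:tail} applies to $L_0$ at $y=\lambda s\le1+\kappa_0$. Since $b/(32s)>b/50$, the sum in (\ref{eq:in3}) is at most
\[
(\lambda s)^{-b/2}+(1+A_0)e^{-2\kappa_0b}\le(2+A_0)(\lambda s)^{-b/2}.
\]
Thus 3) holds with $A=2+A_0$.
\end{IEEEproof}

\subsection{Number fields}

The outer lattice needs a field of large degree and bounded root discriminant. We climb a class field tower by exhaustive search, but only up to logarithmic degree, and then adjoin many square roots at once. The supply of square roots comes from split primes, as in genus theory and in Hajir's work on class groups in towers \cite{Hajir}. Bleher and Chinburg \cite{BC} also use multiquadratic layers, to obtain root discriminant $O(\nu^\epsilon)$ in degree $\nu$ under a stricter notion of efficiency.

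We use three known facts.

(F1) The Golod--Shafarevich criterion with splitting; see \cite{TV}. Let $k$ be a real quadratic field and $\Sigma$ a finite set of its prime ideals. Suppose that the quotient of the class group by the classes of $\Sigma$ has $2$-rank greater than $2+2\sqrt{|\Sigma|+3}$. Then the maximal totally real unramified pro-$2$ extension of $k$ in which $\Sigma$ splits completely is infinite.

(F2) The standard algorithms \cite{LenAlg}. In a number field, one can factor polynomials and compute with ideals in deterministic polynomial time. The same holds for computing the ring of integers from an order, given the prime divisors of its discriminant. A rational prime $r$ can be decomposed in time polynomial in $r$ and in the size of the input.

(F3) The Voronoi-relevant vectors of a lattice of dimension $\mu$ can be computed in deterministic time $2^{O(\mu)}$ times a polynomial in the input size \cite{MV}. Every nonzero lattice vector can be shortened by subtracting a relevant vector. So a graph search lists the lattice points of a centered ball in that amount of time per point.

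Fix sixteen primes congruent to $1$ modulo $4$ and larger than $5$. Let $\Delta_0$ be their product, and put $k=\Q(\sqrt{\Delta_0})$ and $R_0=\sqrt{\Delta_0}$.

\begin{lemma}\label{lem:field}
Fix a prime $p>\Delta_0$. Given a large power of two $\nu$, one can compute in deterministic time $\nu^{O(1)}$ the ring of integers of a totally real field $K$ of degree $\nu$ such that:
\begin{enumerate}
\item the discriminant $\Delta_K$ is at most $(20R_0)^\nu$, and its prime factors divide $10\Delta_0$;
\item the primes above $3$ and $p$ have residue degree $1$, $2$ or $4$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\Sigma$ be the set of primes of $k$ above $3$, $5$ and $p$, so that $|\Sigma|\le6$. By genus theory, the class group of $k$ has $2$-rank $15$. Since $15-6>2+2\sqrt9$, the extension $\Omega/k$ of (F1) is infinite. Let $F\subset\Omega$ be a finite extension of $k$, of degree $\mu$ over $\Q$. Its discriminant is $R_0^\mu$.

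\emph{Small representatives.} Call a class in $F^\times/F^{\times2}$ \emph{admissible} if its valuations are even at all primes not dividing $5$. For $\alpha$ in such a class, write $(\alpha)=\mathfrak a^2\mathfrak b$, with $\mathfrak b$ an integral ideal dividing $5$. Minkowski's theorem gives a nonzero $\beta\in\mathfrak a^{-1}$ with $|\sigma(\beta)|^2\le5R_0/|\sigma(\alpha)|$ for every embedding $\sigma$. Thus the class contains the algebraic integer $\alpha\beta^2$, all of whose conjugates have modulus at most $5R_0$.

Such integers lie in a ball of radius $5R_0\sqrt\mu$ for the trace form, and nonzero integers have length at least $\sqrt\mu$. So the ball contains at most $(1+10R_0)^\mu$ integers. By (F3) they can be listed in time $2^{O(\mu)}$. Their field norms are $2^{O(\mu)}$ and can be factored by trial division.

\emph{Climbing the tower.} The infinite pro-$2$ group $\mathrm{Gal}(\Omega/F)$ has an open subgroup of index $2$. So $F$ has a totally real unramified quadratic extension in which the primes above $\Sigma$ split. Conversely, every such extension lies in $\Omega$, because its Galois closure over $k$ is a $2$-extension with the same local properties. It has the form $F(\sqrt\alpha)$ with $\alpha$ admissible. So we find one in time $2^{O(\mu)}$, by testing the listed elements with (F2). After each step we LLL-reduce the integral basis for the trace form, which keeps the multiplication table of size $\mu^{O(1)}$. Starting from $k$, we stop when $2\log_2\nu\le\mu<4\log_2\nu$. The time spent is $\nu^{O(1)}$.

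\emph{The last layer.} The field $F$ has at least $\mu/2$ primes above $5$. By Dirichlet's theorem, the units of $\OO_F[1/5]$ span a subspace of $F^\times/F^{\times2}$ of dimension at least $3\mu/2$. Total positivity imposes $\mu$ linear conditions. So there are at least $\mu/2$ independent totally positive admissible classes. Put $t=\log_2(\nu/\mu)\le\mu/2$. Select greedily from the list $t$ totally positive admissible elements $\alpha_1,\dots,\alpha_t$ that are independent modulo squares. Each independence test takes at most $2^t\le\nu$ tests for being a square. Let
\[
K=F(\sqrt{\alpha_1},\dots,\sqrt{\alpha_t}).
\]
This field is totally real of degree $\nu$. Every quadratic subextension of $K/F$ comes from an admissible class, so its relative discriminant divides $20$. The conductor--discriminant formula gives 1). The primes of $F$ above $3$ and $p$ have degree at most $2$. They are unramified in $K$, so their decomposition groups in $\mathrm{Gal}(K/F)$ are cyclic, of order at most $2$. This gives 2).

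Finally, the order $\OO_F[\sqrt{\alpha_1},\dots,\sqrt{\alpha_t}]$ has a multiplication table of size $\nu^{O(1)}$. Each prime divisor of its discriminant divides $2\Delta_0$ or the field norm of some $\alpha_i$, so it is known. Hence (F2) computes $\OO_K$.
\end{IEEEproof}

\subsection{The outer lattice}

We write $\Nm(\mathfrak a)$ for the norm of a fractional ideal $\mathfrak a$.

\begin{lemma}\label{lem:outer}
Let $K$ be as in Lemma \ref{lem:field}, and let $m=8\nu$ and $D=80R_0/\pi$. One can compute in time $\nu^{O(1)}$ an even unimodular lattice $B$ of dimension $m$, on which $\OO_K$ acts by self-adjoint maps, such that:
\begin{enumerate}
\item for every fractional ideal $\mathfrak a$ and every nonzero $u\in\mathfrak aB$,
\begin{equation}
\En(u)\ge m\,\Nm(\mathfrak a)^{2/\nu}/D;\label{eq:ideal}
\end{equation}
\item $B/pB$ is the orthogonal sum of its $\mathfrak p$-primary components, for $\mathfrak p\mid p$, and each of them is split of dimension $8\deg\mathfrak p$.
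\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $E_8$ be the Gosset lattice and $q(x)=\|x\|^2/2$. Extend $q$ to a $K$-valued quadratic form on $K\otimes E_8$, and put $\|u\|^2=2\,\mathrm{Tr}_{K/\Q}\,q(u)$. This is a Euclidean norm for which $K$ acts by self-adjoint maps. The lattice $\OO_K\otimes E_8$ has volume $\Delta_K^4$.

By Hensel's lemma and the Chinese remainder theorem, we can compute four vectors of $E_8$ that are independent modulo each prime dividing $\Delta_K$, and whose span $Y$ satisfies $q(Y)\subset\Delta_K\Z$. Let $\mathfrak d$ be the different of $K$, and put
\[
B=\OO_K\otimes E_8+\mathfrak d^{-1}\otimes Y.
\]
Since $\Delta_K\in\mathfrak d$, we have $q(B)\subset\mathfrak d^{-1}$, so $B$ is even. It contains $\OO_K\otimes E_8$ with index $\Delta_K^4$, so it is unimodular.

For nonzero $u\in\mathfrak aB$, the number $q(u)$ is totally positive and lies in $\mathfrak a^2\mathfrak d^{-1}$. The inequality of arithmetic and geometric means gives $\|u\|^2\ge2\nu\Nm(\mathfrak a)^{2/\nu}/(20R_0)$, which is (\ref{eq:ideal}).

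The primary components of $B/pB$ are orthogonal because the idempotents of $\OO_K/p\OO_K$ are self-adjoint. As $p\nmid\Delta_K$, the component at $\mathfrak p$ is $(\OO_K/\mathfrak p)\otimes E_8$. It is split because $E_8/pE_8$ is.
\end{IEEEproof}

It matters below that $D$ does not depend on $p$.

\subsection{Codes of high rate}

We also need a standard consequence of concatenation.

\begin{lemma}\label{lem:code}
Let $N\ge2$ and $0<\delta\le1$. One can compute in time $N^{O(1)}$ a matrix over $\F_3$, with $N$ columns and $O(\delta^{1/3}N)$ rows, whose kernel has no nonzero word of weight at most $\delta N$. The implied constants are absolute.
\end{lemma}

\begin{IEEEproof}
Let $s=\lceil\log_3N\rceil$ and $\theta=\sqrt\delta$. Cut the word into $\lceil N/s\rceil$ pieces of length $s$, padding with zeros. We first force every nonzero piece to have weight greater than $\theta s$. If $\theta s<1$, no check is needed. Otherwise the greedy Gilbert--Varshamov construction does it with $O(\theta s\log(e/\theta))=O(\delta^{1/3}s)$ checks per piece, in time $3^{O(s)}$.

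Next, view the pieces as elements of $\F_{3^s}$ and impose $\lfloor\theta N/s\rfloor$ Reed--Solomon checks. They take at most $\theta N$ ternary rows. A nonzero word of the kernel has more than $\theta N/s$ nonzero pieces, so its weight exceeds $\delta N$.
\end{IEEEproof}

\section{The construction and its asymptotic analysis\label{sec:constr}}

\subsection{Parameters}

Three constants $p$, $\delta$ and $d$ are fixed, in this order, before $n$ tends to infinity. Since $h=O(\log p)$, we can fix a prime $p>\Delta_0$ such that
\begin{equation}
Q^{6000}\le p,\qquad\text{where }Q=1+2\sqrt{hD}.\label{eq:Q}
\end{equation}
This determines $h$, $\eta$, $\lambda$ and $A$. A rational number $\delta\in(0,1]$ and a power of two $d\ge\max(32,d_0)$ will be chosen in Section \ref{sub:end}. The lattices of Lemma \ref{lem:inner}, one for each admissible $b$, then form a finite list. It does not depend on $n$ and is stored in the algorithm.

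Given a large multiple $n$ of $8$, let $m$ be the power of two with $(h+1)m\le n<2(h+1)m$. Put $\nu=m/8$ and $N=m/d$. Then
\begin{equation}
hm\le n-m<n\le3hm.\label{eq:nm}
\end{equation}
So we can write $n-m=b_1+\dots+b_N$, where the $b_i$ are multiples of $8$ in $[hd,3hd]$. Let $L_i$ be the inner lattice of dimension $b_i$, and let $P=L_1\oplus\dots\oplus L_N$. Take $B$ from Lemma \ref{lem:outer}, and put
\[
B_-=\sqrt p\,B,\qquad B_+=B_-^\star=B/\sqrt p .
\]
Vectors of $\R^n$ are written $\xi=(x,u)$, with $x=(x_1,\dots,x_N)$, $x_i\in\R^{b_i}$ and $u\in\R^m$.

\subsection{Gluing}

List the primes of $K$ above $p$ by decreasing degree. Their degrees are powers of two that divide $d/8$, and they add up to $\nu=Nd/8$. So the list can be cut into $N$ groups of total degree $d/8$ each. Let $\mathfrak a_i$ be the product of the $i$-th group.

By Lemma \ref{lem:outer}, the space $B_+/B_-$, with the form $p\ip u{u'}\bmod p$, is an orthogonal sum of split spaces $V_i\cong B/\mathfrak a_iB$ of dimension $d$. Write $[u]_i$ for the component of $u\in B_+$ in $V_i$. Choose linear bijections $\varphi_i:L_i^\star/L_i\to V_i$ that multiply the forms by $-1$, and define
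\[
M=\{(x,u)\in P^\star\oplus B_+:\ \varphi_i(x_i)=[u]_i\ \text{for all }i\}.
\]
The lattice $M$ is integral. It contains the even lattice $P\oplus B_-$, whose volume is $p^m$, with index $p^m$. So $M$ is even unimodular.

Two properties of a vector $(x,u)\in M$ will be used.
\begin{itemize}
\item[(G1)] If $u=0$, then $x\in P$.
\item[(G2)] If $x_i=0$ for all $i$ in a set $I$, and $u\ne0$, then $\En(u)\ge p^{2|I|/N-1}m/D$.
\end{itemize}
The first is immediate. For the second, $\sqrt p\,u$ lies in $\mathfrak aB$ with $\mathfrak a=\prod_{i\in I}\mathfrak a_i$. This ideal has norm $p^{\nu|I|/N}$, and (\ref{eq:ideal}) applies.

Together they say that half of the blocks $x_i$ nearly determine a short vector modulo $P$. This is the role played by an outer MDS code of rate $\frac12$.

\subsection{Short vectors in the cosets of $M$}

\begin{proposition}\label{prop:coset}
For all $v\in\R^n$ and $0\le t\le n/1000$,
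\[
\sum_{\xi\in M+v,\ t\le\En(\xi)\le n/3}e^{-\En(\xi)}\le3(2A)^Ne^{-\eta t/2}.
\]
\end{proposition}

\begin{IEEEproof}
Every point $\xi=(x,u)$ in the sum has $\En(u)\le n/3\le hm$. Each of its blocks $x_i$ lies in a fixed coset of $L_i^\star$. By (G1), once $u$ is known, $x_i$ lies in a known coset of $L_i$.

Suppose that the blocks $x_i$ with $i\in I$ are known. If $|I|=N/2$, then by (G2) two possible values of $u$ differ by a vector of energy at least $m/D$. Comparing volumes of balls in $\R^m$, we find at most $Q^m$ values of $u$. By (\ref{eq:param}), (\ref{eq:Q}) and $m\le n/h$,
\begin{equation}
Q^m\le e^{\eta n/2000}.\label{eq:Qm}
\end{equation}
If $|I|=3N/4$, two values of $u$ would differ by a vector of energy at least $\sqrt p\,m/D>4hm$. So there is at most one value.

Call a block $x_i$ \emph{large} if $\En(x_i)\ge b_i/32$, and \emph{small} otherwise. By part 2) of Lemma \ref{lem:inner}, a coset of $L_i^\star$ has at most one small element. We split the sum according to the number $l$ of large blocks. We use $\lambda-1\le1.01\,\eta$ and $1-1/\lambda\ge\eta/2$.

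\emph{Case $l\ge N/2$.} Choose a set $I$ of size $N/2$ outside which all blocks are large. There are at most $2^N$ sets to consider. Sum $e^{-\lambda\En(x)}$ first over the blocks outside $I$, using (\ref{eq:in3}), then over $u$, and last over the blocks in $I$, using (\ref{eq:in2}). The factors $p^{\pm d/2}$ cancel, and the total is at most
\[
(2A)^NQ^m\lambda^{-(n-m)/2}.
\]
We have $e^{-\En(\xi)}\le e^{(\lambda-1)n/3}e^{-\lambda\En(x)}$ and $m\le n/50$. So these points contribute at most $(2A)^NQ^me^{-\eta n/7}$.

\emph{Case $N/4\le l<N/2$.} Choose a set $I$ of $N/2$ small blocks. Their values are determined by $I$. There are then at most $Q^m$ values of $u$, and (\ref{eq:in1}) applies to each remaining block. So the sum of $e^{-\En(\xi)/\lambda}$ is at most $(2A)^NQ^m$. These points satisfy
\[
\En(\xi)\ge\frac N4\cdot\frac{hd}{32}=\frac{hm}{128}\ge\frac n{384}.
\]
Hence they contribute at most $(2A)^NQ^me^{-\eta n/768}$.

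\emph{Case $l<N/4$.} Choose a set $I$ of $3N/4$ small blocks. Now $I$ determines both their values and $u$. By (\ref{eq:in1}), the sum of $e^{-\En(\xi)/\lambda}$ is at most $(2A)^N$. These points contribute at most $(2A)^Ne^{-\eta t/2}$.

By (\ref{eq:Qm}), each of the first two contributions is at most $(2A)^Ne^{-\eta n/2000}\le(2A)^Ne^{-\eta t/2}$.
\end{IEEEproof}

\subsection{Removing the shortest vectors}

The lattice $M$ contains $P$, and so it has vectors of bounded norm. We remove them by congruences modulo powers of $3$, in the manner of Construction D$'$ \cite[Ch.~8]{CS}. To remain unimodular we must then add new vectors, and the outer lattice will keep these long.

Let $j_0=\lceil\log_9N\rceil$. For $1\le j\le j_0$, let $H_j$ be the matrix of Lemma \ref{lem:code} for the relative distance $\delta9^{1-j}$, with entries lifted to $\{0,1,2\}$. Let $\omega_{i1},\dots,\omega_{ib_i}$ be a basis of $L_i$, and put $\omega_{il}=0$ for $b_i<l\le3hd$. For each $j$, each row $(z_1,\dots,z_N)$ of $H_j$ and each $l\le3hd$, form the vector $\sum_iz_i\omega_{il}\in P$, and call $j$ its \emph{level}. Number these vectors $\mathbf a_1,\dots,\mathbf a_r$ so that their levels satisfy $j_1\le\dots\le j_r$. Since $\sum_jj\,9^{(1-j)/3}$ converges,
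\begin{equation}
r\le J:=j_1+\dots+j_r\le C_1\delta^{1/3}hm,\label{eq:J}
\end{equation}
where $C_1$ is absolute.

\begin{lemma}\label{lem:hash}
Let $x\in P$ be nonzero, with $\ip x{\mathbf a_s}\equiv0\pmod{3^{j_s}}$ for all $s$. Then $\En(x)\ge\delta n/24$.
\end{lemma}

\begin{IEEEproof}
Let $j\ge1$ be maximal with $x\in3^{j-1}P^\star$. By Lemma \ref{lem:inner}, every nonzero block of $x$ has energy at least $9^{j-1}hd/8$. If $j>j_0$, one such block already has energy at least $hm/8$.

Suppose that $j\le j_0$. For some $l$, the integer word $(\ip{x_i}{\omega_{il}}/3^{j-1})_{i\le N}$ is nonzero modulo $3$. Its reduction lies in the kernel of $H_j$, so more than $\delta9^{1-j}N$ blocks of $x$ are nonzero.

In both cases $\En(x)\ge\delta hm/8\ge\delta n/24$.
\end{IEEEproof}

We shall take $\delta$ so small that $J\le\nu/4$. The field $K$ has at least $\nu/4$ primes above $3$. Choose distinct ones $\mathfrak l_1,\dots,\mathfrak l_r$, and put
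\[
\mathfrak c=\prod_s\mathfrak l_s^{j_s},\qquad\text{so that }\Nm(\mathfrak c)\le3^{4J}\le3^\nu .
\]
The module $B_-/3^{2j_0}B_-$ is the orthogonal sum of its primary components. Each of them is a nondegenerate free quadratic module over $\Z/3^{2j_0}\Z$ of rank at least $8$, so it contains a hyperbolic plane. Choose $\mathbf e_s,\mathbf f_s\in B_-$ whose classes form a hyperbolic pair in the component at $\mathfrak l_s$. Modulo $3^{2j_0}$, we then have $\ip{\mathbf e_s}{\mathbf f_s}\equiv1$, and all other inner products among these $2r$ vectors vanish. Define
\begin{align*}
\mathbf b_s&=\mathbf e_s-\tfrac12\|\mathbf a_s\|^2\,\mathbf f_s-\sum_{t>s}\ip{\mathbf a_s}{\mathbf a_t}\,\mathbf f_t\ \in B_-,\\
\mathbf g_s&=3^{-j_s}(\mathbf a_s,\mathbf b_s).
\end{align*}
Then $\ip{\mathbf b_s}{\mathbf b_t}\equiv-\ip{\mathbf a_s}{\mathbf a_t}\pmod{3^{2j_0}}$. Hence all the products $\ip{\mathbf g_s}{\mathbf g_t}$ are integers. Our lattice is
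\[
\boxed{\Lambda_n=M_0+\sum_{s=1}^r\Z\mathbf g_s}
\]
where $M_0=\{\xi\in M:\ip\xi{\mathbf g_s}\in\Z\text{ for all }s\}$.

\begin{lemma}\label{lem:neighbor}
The lattice $\Lambda_n$ is even unimodular and meets at most $3^J$ cosets of $M$. Put $c_1=1/(27hpD)$, and let $\xi=(x,u)$ be a nonzero vector of $\Lambda_n$.
\begin{enumerate}
\item If $u\ne0$, then $\En(\xi)\ge c_1n$.
\item If $u=0$, then $\xi\in M$ and $\En(\xi)\ge\delta n/24$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The lattice $\Lambda_n$ is integral by construction, so $\Lambda_n\cap M=M_0$. Let $M_1=M+\sum_s\Z\mathbf g_s=M+\Lambda_n$. Since $3^{j_s}\mathbf g_s\in M$, the index $[M_1:M]$ divides $3^J$. Since $M_0=M_1^\star$,
\[
[M:M_0]=[M_1:M]=[\Lambda_n:M_0].
\]
So $\Lambda_n$ has unit volume. It is even because this index is odd.

1) For $t\ge s$, the classes of $\mathbf e_t$ and $\mathbf f_t$ in $B_-/3^{j_s}B_-$ are annihilated by $\mathfrak l_t^{j_s}$, because $3$ is unramified in $K$. As $j_t\ge j_s$, they are annihilated by $\mathfrak c$. Thus $3^{-j_s}\mathbf b_s\in\mathfrak c^{-1}B_-$, and therefore $u\in\mathfrak c^{-1}B_+$. By (\ref{eq:ideal}) and (\ref{eq:nm}), $\En(u)\ge m/(9pD)\ge c_1n$.

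2) Write $\xi=(x',u')+\sum_sk_s\mathbf g_s$, with $(x',u')\in M_0$ and $k_s\in\Z$. Since $u=0$,
\[
\sum_spk_s3^{-j_s}\mathbf b_s=-pu'\in B_- .
\]
Taking the inner product with $\mathbf f_t$ shows that $pk_t3^{-j_t}$ is an integer. So $3^{j_t}$ divides $k_t$ for all $t$, and $\xi\in M$. By (G1), $x\in P$. Finally, $3^{-j_s}\ip x{\mathbf a_s}=\ip\xi{\mathbf g_s}$ is an integer for all $s$, and Lemma \ref{lem:hash} applies.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:main}\label{sub:end}}

The constants $h$, $\eta$, $A$ and $c_1$ depend only on $p$, and $c_1<1/1000$. Using (\ref{eq:nm}) and (\ref{eq:J}), fix $\delta$, depending only on $p$, so small that
\[
J\le\nu/4\qquad\text{and}\qquad3^J\le e^{\eta c_1n/4}.
\]
Put $c_0=\min(c_1,\delta/24)$. Then fix $d$ so large that $\log(2A)\le d\eta c_0/8$. As $N\le n/d$, we have $(2A)^N\le e^{\eta c_0n/8}$.

By Lemma \ref{lem:neighbor}, the nonzero vectors of $\Lambda_n\cap M$ have energy at least $c_0n$. The vectors of $\Lambda_n\setminus M$ have $u\neq0$, hence energy at least $c_1n$, and they lie in at most $3^J$ cosets of $M$. Proposition \ref{prop:coset} gives
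\begin{align*}
S_{\Lambda_n}(n/3)&\le3(2A)^N\bigl(e^{-\eta c_0n/2}+3^Je^{-\eta c_1n/2}\bigr)\\
&\le6\,e^{-\eta c_0n/8}.
\end{align*}
For large $n$, this is the required bound with $c'=\eta c_0/9$.

It remains to check the running time. Lemmas \ref{lem:field}, \ref{lem:outer} and \ref{lem:code} take polynomial time. So does the decomposition of the fixed primes $3$ and $p$, by (F2). Each $\varphi_i$ is found by a search of bounded size. Each pair $(\mathbf e_s,\mathbf f_s)$ is found modulo $3$, in a space of dimension at most $32$, and then lifted by Hensel's lemma. In a basis of $P\oplus B_-$, all generators and congruences have rational coefficients of polynomial size. Hermite normal forms then yield bases of $M$, $M_0$ and $\Lambda_n$, and a Gram matrix of $\Lambda_n$. This proves Proposition \ref{prop:main}, and with it Theorems \ref{thm:main} and \ref{thm:opt}.\hfill\IEEEQED

\section{Consequences for the wiretap channel\label{sec:wire}}

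\subsection{Operating point and flatness factor}

Let $\Lambda_e=\alpha\Lambda$, where $\Lambda$ has unit volume. The system operates at
\[
y=\frac{\alpha^2}{2\pi\sigma_e^2}.
\]
The flatness factor $\epsilon$ of \cite{LLBS} is the largest relative deviation from uniformity of the density of Eve's noise on $\R^n/\Lambda_e$. By (\ref{eq:poisson}), this deviation is largest at the origin, and
\[
\epsilon=y^{n/2}\Theta_\Lambda(y)-1=\Theta_{\Lambda^\star}(1/y)-1.
\]

\subsection{What Eve can learn}

\begin{corollary}
Let $\Lambda_e=\alpha\Lambda_n$ with $y\le1$, and let $\Lambda_b\supset\Lambda_e$ be any lattice in which $\Lambda_e$ has index $2^{nR_s/2}$. Then $|\epsilon-y^{n/2}|\le e^{-cn}$. In the model of Section \ref{sec:not}, Eve guesses a uniform message with probability
\[
\boxed{P_{c,e}\le\bigl(1+y^{n/2}+e^{-cn}\bigr)\,2^{-nR_s/2}.}
\]
For any distribution of the message, she obtains at most $\log(1+y^{n/2}+e^{-cn})$ nats of information. For fixed $y\in[e^{-c},1]$, the value of $\epsilon$ is within a factor $1+o(1)$ of the minimum over all lattices of the same volume.
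\end{corollary}

\begin{IEEEproof}
The estimate for $\epsilon$ is (\ref{eq:main}) at $1/y$. Its optimality is part 3) of Theorem \ref{thm:opt} at $1/y$. For every message, the density of Eve's observation is at most $1+\epsilon$ times the uniform density. Integrating over her decision regions gives the bound on $P_{c,e}$. The mutual information is at most the mean divergence of these densities from the uniform one, hence at most $\log(1+\epsilon)$.
\end{IEEEproof}

For each fixed $y<1$, the leakage is therefore exponentially small. At $y=1$, Eve learns at most $1+o(1)$ bits about the whole block.

\section{Conclusion}

The secrecy gain that \cite{BS} obtained by averaging is attained by even unimodular lattices computable in deterministic polynomial time, in all large dimensions divisible by $8$. These lattices satisfy the conjecture of \cite{BS}, and no lattice of unit volume has an asymptotically larger gain. The conjecture for arbitrary unimodular lattices is not settled here.

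The constant $c$ is very small, while $n_0$ and the exponent of the running time are very large. We also give no decoding algorithm for Bob. Finally, random lattices are known to minimize the Gaussian energy for all $y<4/e$, whereas we prove this for $\Lambda_n$ only up to $y=e^c$. Extending this range would require a much larger minimum norm than our argument provides.

\begin{thebibliography}{99}

\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, 1975.

\bibitem{BO} J.-C. Belfiore and F.~Oggier, ``Secrecy gain: a wiretap lattice code design,'' arXiv:1004.4075.

\bibitem{LLBS} C.~Ling, L.~Luzzi, J.-C. Belfiore, and D.~Stehl\'e, ``Semantically secure lattice codes for the Gaussian wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{BS} J.-C. Belfiore and P.~Sol\'e, ``Unimodular lattices for the Gaussian wiretap channel,'' arXiv:1007.0449.

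\bibitem{CdCI} H.~Cohn and M.~de~Courcy-Ireland, ``The Gaussian core model in high dimensions,'' \emph{Duke Math. J.}, vol.~167, 2018; arXiv:1603.09684.

\bibitem{OSB} F.~Oggier, P.~Sol\'e, and J.-C. Belfiore, ``Lattice codes for the wiretap Gaussian channel: construction and analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{LO} F.~Lin and F.~Oggier, ``A classification of unimodular lattice wiretap codes in small dimensions,'' arXiv:1201.3688.

\bibitem{LOS} F.~Lin, F.~Oggier, and P.~Sol\'e, ``2- and 3-modular lattice wiretap codes in small dimensions,'' arXiv:1304.4440.

\bibitem{HO} X.~Hou and F.~Oggier, ``Modular lattices from a variation of Construction A over number fields,'' arXiv:1604.01583.

\bibitem{BLY} M.~F. Bollauf, H.-Y. Lin, and \O.~Ytrehus, ``Formally unimodular packings for the Gaussian wiretap channel,'' arXiv:2206.14171.

\bibitem{EH} A.-M. Ernvall-Hyt\"onen, ``On a conjecture by Belfiore and Sol\'e on some lattices,'' arXiv:1104.3739.

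\bibitem{Kom} S.~D. Kominers, ``A sharp reverse Minkowski inequality for the Gaussian mass of integral unimodular lattices through rank 32,'' arXiv:2606.01347.

\bibitem{SDS} M.~Shi, X.~Dai, and P.~Sol\'e, ``Gaussian mass inequalities for lattices,'' arXiv:2611.19749.

\bibitem{LYL} L.~Liu, Y.~Yan, and C.~Ling, ``Achieving secrecy capacity of the Gaussian wiretap channel with polar lattices,'' arXiv:1503.02313.

\bibitem{HKS} T.~Hartman, C.~A. Keller, and B.~Stoica, ``Universal spectrum of 2d conformal field theory in the large $c$ limit,'' \emph{J. High Energy Phys.}, no.~09, art.~118, 2014.

\bibitem{Forney} G.~D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{Kneser} M.~Kneser, ``Klassenzahlen definiter quadratischer Formen,'' \emph{Arch. Math.}, vol.~8, 1957.

\bibitem{LenCodes} H.~W. Lenstra, Jr., ``Codes from algebraic number fields,'' in \emph{Mathematics and Computer Science II}, CWI Monographs~4. North-Holland, 1986.

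\bibitem{LT} S.~N. Litsyn and M.~A. Tsfasman, ``Constructive high-dimensional sphere packings,'' \emph{Duke Math. J.}, vol.~54, 1987.

\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd~ed. Springer, 1999.

\bibitem{Serre} J.-P. Serre, \emph{A Course in Arithmetic}. Springer, 1973.

\bibitem{Hajir} F.~Hajir, ``On the growth of $p$-class groups in $p$-class field towers,'' \emph{J. Algebra}, vol.~188, 1997.

\bibitem{BC} F.~M. Bleher and T.~Chinburg, ``Explicit approximations to class field towers,'' arXiv:2301.05673.

\bibitem{TV} M.~A. Tsfasman and S.~G. Vl\u{a}du\c{t}, ``Infinite global fields and the generalized Brauer--Siegel theorem,'' \emph{Moscow Math. J.}, vol.~2, 2002.

\bibitem{LenAlg} H.~W. Lenstra, Jr., ``Algorithms in algebraic number theory,'' \emph{Bull. Amer. Math. Soc.}, vol.~26, 1992.

\bibitem{MV} D.~Micciancio and P.~Voulgaris, ``A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations,'' \emph{SIAM J. Comput.}, vol.~42, 2013.

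\end{thebibliography}

\end{document}
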